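# On Generalization of Adversarial Imitation Learning from Subsampled Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-known experiments in which adversarial imitation learning (AIL) beats behavioral cloning (BC) use subsampled demonstrations, whereas the sharp theory assumes complete trajectories. We close this gap for episodic tabular MDPs with known transitions and a deterministic expert. For *every* pattern of recorded time steps, we determine the minimax policy value gap against the worst-case reward up to one logarithmic factor. For periodic subsampling we determine it up to constants. A polynomial-time AIL algorithm attains these rates.

With $S$ states and horizon $H$, a constant gap takes $\Theta(SH^{3/2})$ recorded pairs per step when trajectories are complete, but only $\Theta(SH^{4/3})$ when they are subsampled. No pattern does better, and BC needs $\Theta(SH^2)$ in both cases. The exponent $4/3$ persists under general function approximation. We also find the exact worst-case rate of the Jensen–Shannon objective of GAIL, and prove that GAIL is minimax optimal for stationary problems with independent pairs.

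## 1 Introduction

Behavioral cloning fits the expert's actions by supervised learning, and its errors can compound over the horizon [12]. Adversarial methods such as GAIL [3] match the expert's state-action distribution instead. Xu, Li, Yang and Luo [15] asked whether this provably helps. They showed that vanilla AIL (VAIL), which matches the empirical distribution in total variation, beats BC on some MDPs and loses on others.

The experiments behind that question [3, 6] keep only a small fraction of the steps of each trajectory. This detail is decisive: on complete trajectories from the same kind of benchmark, regularized BC nearly matches the expert [7]. Yet the optimal known-transition algorithms [10, 13, 17] need complete trajectories. Xu et al. [15] analyze one subsampled example of horizon three and leave the admissible subsampling rates open. We therefore ask:

> **How much better than BC can AIL generalize when the demonstrations are subsampled?**

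### 1.1 Problem Formulation

The expert $\pi^E$ generates $m$ independent trajectories. A *pattern* $\mathcal I=(I_1,\dots,I_m)$ specifies the steps $I_i\subseteq[H]$ at which the state-action pair of trajectory $i$ is recorded. The pattern is fixed in advance. A random pattern that is independent of the trajectories is covered by conditioning. For a set $W$ of steps, let

$$N_W=\#\{i: I_i\cap W\ne\emptyset\},\qquad N_t=N_{\{t\}} .$$

The main example is the *periodic pattern* with period $k\in[H]$, where $m=kN$ and $I_i=\{t: t\equiv i \bmod k\}$. It records $N$ pairs at every step. Complete trajectories are the case $k=1$.

As in apprenticeship learning, we evaluate a policy against the worst reward with values in $[0,1]$:

$$\mathrm{Gap}(\pi)=\max_r\big(V^{\pi^E}_r-V^\pi_r\big),\qquad \mathfrak R(\mathcal I)=\inf_{\text{learner}}\ \sup_{\text{MDP},\,\pi^E}\ \mathbb E\,\mathrm{Gap}(\widehat\pi).$$

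The learner knows the transitions and the pattern. An upper bound on Gap holds for each fixed reward as well.

**Challenges.** The optimal estimator for complete trajectories, MIMIC-MD [10], checks whether a trajectory has *ever* passed through a non-visited state. A subsampled trajectory does not reveal this. Conversely, the known lower bound [11] ignores that different steps may be recorded on different trajectories, and so provide independent evidence about one another.

### 1.2 Our Contributions

First, we determine $\mathfrak R(\mathcal I)$ for every pattern within a factor $O(1+\log H)$ (Theorems 2 and 3). For the periodic pattern the bounds match up to absolute constants (Theorem 4):

$$\boxed{\ \mathfrak R\asymp H\min\left\{1,\ \ \frac{S\sqrt H}{N},\ \ \Big(\frac SN\Big)^{3/4}+\sqrt{\frac{S}{kN}}\right\}.\ }\tag{1}$$

For large $k$, this is also the best rate over all patterns with $NH$ recorded pairs. The familiar $H^{3/2}$ barrier is thus specific to complete trajectories. The same number of pairs, spread over more trajectories, gives the exponent $4/3$.

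Second, we show that BC and GAIL cannot exploit this effect. We find the exact rate of GAIL, which is the better of the rates of BC and VAIL (Theorem 1). In particular, GAIL does not have the $N^{-1/2}$ "sample barrier" that [15] identified for VAIL.

**Table 1.** Recorded pairs per step needed for expected gap $\varepsilon\le cH$, up to constants, when $S$ exceeds an absolute constant.

| Learner | Pattern | $N$ |
|---|---|---|
| BC (optimal offline) | any period | $SH^2/\varepsilon$ |
| VAIL | any period | $SH^2/\varepsilon^2$ |
| GAIL | any period | $S\min\{H^2/\varepsilon,\ H^2/\varepsilon^2\}$ |
| Optimal learner | complete | $S\min\{H^{3/2}/\varepsilon,\ H^2/\varepsilon^2\}$ |
| Optimal learner (Algorithm 1) | best pattern | $S\min\{H^{3/2}/\varepsilon,\ (H/\varepsilon)^{4/3}\}$ |

Finally, we go beyond the non-stationary tabular model. The new branch of (1) holds for arbitrary finite policy and reward classes (Theorem 5). For stationary problems with independent pairs, GAIL itself is minimax optimal (Theorem 6).

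Proofs are in the Appendix.

### 1.3 Related Work

For complete trajectories, Rajaraman et al. [10] proved that BC has the optimal offline rate $SH^2/N$, and that MIMIC-MD achieves $\min\{SH^{3/2}/N,\,H\sqrt{S/N}\}$. A lower bound of order $H^{3/2}/N$ on three states followed in [11]. Extensions treat function approximation under a margin condition [13] and unknown transitions [15, 17]. We borrow sample splitting from [10], and random expert actions at rare states from [11].

The VAIL row of Table 1 is due to [15], with the tie-breaking rule used there. Those proofs involve one step's empirical distribution at a time, so they apply to every period. See [13, 16] for further results on VAIL.

Foster et al. [2] used the Hellinger distance between trajectory laws to analyze BC. Our upper bound for GAIL applies a similar idea to state-action distributions. Zhou et al. [18] obtain fast rates for AIL under a regularized criterion, while we bound the unregularized gap.

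Choosing a window to balance sampling noise against drift is classical in filtering [9] and in learning drifting distributions [8]. Last-exit decompositions are a standard tool for Markov chains. To our knowledge, neither the rate (1) nor a minimax theory for general patterns was known.

## 2 Preliminary

**Episodic Markov Decision Process.** An MDP has $S\ge4$ states, finitely many actions including two named $+$ and $-$, a horizon $H$, an initial distribution, and transitions that may depend on the step. We write $x_t=(s_t,a_t)$, and let $x_0$ be a dummy pair that leads to the initial distribution. The law of $x_h$ under a policy $\pi$ is $d^\pi_h$. Then $V_r^\pi=\sum_h\langle d_h^\pi,r_h\rangle$ and

$$\mathrm{Gap}(\pi)=\tfrac12\sum_{h=1}^H\|d^\pi_h-d^E_h\|_1,\qquad d_h^E:=d_h^{\pi^E}.\tag{2}$$

**Imitation Learning.** The expert is deterministic and may depend on the step, so $d^E_h$ is supported on at most $S$ pairs. Coupling $\pi$ with $\pi^E$ until their first disagreement gives

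$$\mathrm{Gap}(\pi)\le H\sum_h \mathbb E\big[1-\pi_h(\pi^E_h(s_h)\mid s_h)\big],\tag{3}$$

where the expectation may be taken under either policy.

If $U$ is the set of states missed by $n$ independent draws from a distribution $p$, then

$$\mathbb E\,p(U)=\sum_s p(s)(1-p(s))^n\le \frac{S}{2n}.\tag{4}$$

**Notation.** Intervals of steps consist of integers, and $S/0=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. The *affinity* of two distributions is $\sum_z\sqrt{p(z)q(z)}$. It is multiplicative over independent observations.

## 3 Generalization from Subsampled Demonstrations

### 3.1 How Well Do BC and GAIL Generalize?

The offline analysis of [10] is unaffected by subsampling.

**Proposition 1 (Offline Rate).** *Suppose $H\ge2$ and $N_h=N\ge 1$ for all $h$. BC has expected gap $\lesssim\min\{H,SH^2/N\}$. Every learner without access to the transitions has worst-case expected gap $\gtrsim\min\{H,SH^2/N\}$.*

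Let $\widehat d_h$ be the empirical distribution of the pairs recorded at step $h$. With an unrestricted discriminator and no entropy bonus, GAIL minimizes

$$J(\pi)=\sum_{h:N_h>0}\mathrm{JS}(d^\pi_h,\widehat d_h),\tag{5}$$

where $\mathrm{JS}(p,q)=\sum_x\psi(p(x),q(x))$ and

$$\psi(p,q)=p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}.$$

**Theorem 1 (Exact Rate of GAIL).** *Suppose $N_h=N\ge1$ for all $h$. On every MDP, any minimizer of (5) satisfies*

$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\le H\min\big\{1,\ \sqrt{8S/N},\ 8SH/N\big\}.$$

*If $S$ exceeds an absolute constant, this is tight up to a constant factor for every such pattern and every tie-breaking rule.*

The choice of divergence therefore matters in tabular MDPs, contrary to the view taken in [15]. The Jensen–Shannon divergence charges quadratically for sampling noise and linearly for non-expert actions. Total variation charges linearly for both.

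Favorable MDPs also survive subsampling, as [15] anticipated. In their *Reset Cliff* class, episodes start in good states. At a good state, the expert action leads only to good states and reaches each of them with positive probability. Every other action leads to bad states, from which there is no return.

**Proposition 2 (Reset Cliff).** *Let $h^*$ be the last recorded step. On Reset Cliff, any minimizer of (5) follows the expert almost surely before step $h^*$. Hence its gap is at most $H-h^*+1$.*

One trajectory recorded every $k$ steps thus gives a gap of at most $k$, whatever the horizon.

### 3.2 How Well Can AIL Generalize?

To estimate $d^E_h$, we take the pairs recorded in a window $[\ell,h]$ and push them forward to step $h$ through the known transitions. A longer window contains more independent trajectories, but it also crosses more states at which the expert action is unknown. The following quantity balances the two effects.

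**Definition 1 (Error Profile).** Let $v(W)=\sum_{t\in W}(S/N_t)^2$. Define $e_h\ge0$ by

$$e_h^2=\max_{1\le \ell\le h}\ \min\Big\{1,\ v([\ell,h]),\ \frac{S}{N_{[\ell,h]}}\Big\}.$$

Split the trajectories into two parts $\mathcal D'$ and $\mathcal D''$, with counts $N'$ and $N''$. Let $U_t$ be the set of states not recorded at step $t$ in $\mathcal D'$. For $0\le t\le h$, define

$$\Gamma_{t,h}(x,y)=\mathbb P^{\pi^E}\big(x_h=y,\ s_{t'}\notin U_{t'}\text{ for all }t<t'\le h\ \big|\ x_t=x\big).$$

The learner can compute $\Gamma$ by dynamic programming, because it involves only expert actions seen in $\mathcal D'$.

**Lemma 1 (Last-Exit Decomposition).** *For fixed sets $U_t$, an expert trajectory, and $0\le\tau\le h$,*

$$\mathbb P(x_h=y\mid x_\tau)=\Gamma_{\tau,h}(x_\tau,y)+\sum_{t=\tau+1}^h\mathbb E\big[\mathbb 1\{s_t\in U_t\}\,\Gamma_{t,h}(x_t,y)\ \big|\ x_\tau\big].$$

*Proof.* Partition the event $\{x_h=y\}$ according to the last $t\in(\tau,h]$ with $s_t\in U_t$, if there is one. Then apply the Markov property at $t$. ∎

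After taking expectations, each term involves a single step of the trajectory. It can therefore be estimated from subsampled data.

**Algorithm 1 (Last-Exit AIL).**

1. Assign each trajectory to $\mathcal D'$ or $\mathcal D''$ by an independent fair coin.
2. For each $h$ with $e_h<1$, let $\ell$ be the smallest element of $\{0,\dots,h\}$ with $v([\ell+1,h])\le e_h^2$. Call $h$ *balanced* if $N'_t,N''_t\ge N_t/4$ for all $\ell<t\le h$ and, when $\ell\ge1$, also $N''_{[\ell,h]}\ge N_{[\ell,h]}/4$.
3. For balanced $h$ with $\ell\ge1$, let $G$ be the set of trajectories in $\mathcal D''$ that record a step of $[\ell,h]$, and let $\tau_i$ be the first such step. Put $\beta_t=\#\{i\in G:\tau_i<t\}/|G|$ and
$$\widetilde d_h(y)=\frac1{|G|}\sum_{i\in G}\Gamma_{\tau_i,h}(x^i_{\tau_i},y)+\sum_{t=\ell+1}^h\frac{\beta_t}{N''_t}\sum_{i\in\mathcal D'':\,t\in I_i}\mathbb 1\{s^i_t\in U_t\}\,\Gamma_{t,h}(x^i_t,y).\tag{6}$$
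4. For balanced $h$ with $\ell=0$, use (6) with first term $\Gamma_{0,h}(x_0,y)$ and with $\beta_t=1$. For all other $h$, set $\widetilde d_h=0$.
5. Output a minimizer $\widehat\pi$ of $\sum_h\|d^\pi_h-\widetilde d_h\|_1$.

The last step is a linear program over state-action distributions, so the algorithm runs in polynomial time.

**Theorem 2 (Upper Bound for Every Pattern).** *For every pattern, MDP and deterministic expert, Algorithm 1 satisfies $\mathbb E\,\mathrm{Gap}(\widehat\pi)\le13\sum_{h=1}^H e_h$.*

### 3.3 Can Any Learner Generalize Better?

**Theorem 3 (Lower Bound for Every Pattern).** *For every pattern,*

$$\mathfrak R(\mathcal I)\ \ge\ \frac1{1500}\max_{\eta>0}\ \eta\cdot\#\{h:e_h\ge\eta\}\ \ge\ \frac{\sum_h e_h}{1500\,(1+\ln H)}.$$

In the hard instance, rare expert decisions route probability mass into one of two sinks. Random background traffic enters the same sinks and hides the net flow. The process restarts before enough trajectories have been observed to reveal that flow.

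**Theorem 4 (Periodic and Optimal Patterns).**

*(a) The periodic pattern satisfies (1) for all $S\ge4$, $H\ge1$, $N\ge1$ and $k\in[H]$.*

*(b) Every pattern with at most $NH$ recorded pairs satisfies*

$$\mathfrak R(\mathcal I)\gtrsim H\min\big\{1,\ S\sqrt H/N,\ (S/N)^{3/4}\big\}.$$

*The periodic pattern attains this rate whenever $k\ge\min\{H,\sqrt{N/S}\}$.*

**Remark 1 (The exponent).** A window of length $L\le k$ contains $NL$ independent pairs, so its sampling error is $\sqrt{S/(NL)}$. The correction in (6) is unbiased, so the error from unknown actions grows only as $S\sqrt L/N$. The two balance at $L=\sqrt{N/S}$, where both equal $(S/N)^{3/4}$.

**Remark 2 (What subsampling costs).** Discarding data from a fixed set of trajectories cannot help. The gain in Table 1 is per recorded pair and uses more rollouts. Discarding data can, however, be free. If $S\le m\le SH$, then by (1) every period $k\le(m/S)^{1/3}$ retains the complete-trajectory rate $H\sqrt{S/m}$. GAIL loses a factor $\sqrt k$ in this range.

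**Remark 3 (The criterion).** Theorem 3 concerns the worst-case reward, and we do not claim it for a reward fixed in advance. The separation from complete trajectories holds for fixed rewards too. For constant $S$ and $N=6H$, every learner given complete trajectories loses $\Omega(H^{1/2})$ with constant probability on some instance with a fixed reward [11]. With $k=H$, Algorithm 1 has expected gap $O(H^{1/4})$.

## 4 Beyond Non-Stationary Tabular MDPs

The exponent $4/3$ does not depend on the tabular structure. Let the state space have arbitrary size, with the transitions still known. Suppose that $\pi^E_h$ lies in a class $\Pi_h$ of deterministic policies, and that $r_h$ lies in a class $\mathcal R_h$ of $[0,1]$-valued functions. Assume $|\Pi_h|,|\mathcal R_h|\le2^D$ with $D\ge1$.

**Theorem 5 (General Function Approximation).** *For the periodic pattern, there is a learner with*

$$\mathbb E\max_{r\in\prod_h\mathcal R_h}\big|V^{\pi^E}_r-V^{\widehat\pi}_r\big|\ \lesssim\ H\left[\Big(\frac DN\Big)^{3/4}+\sqrt{\frac D{kN}}\right].$$

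No margin or completeness assumption is needed. The result is statistical, and we make no claim about computation. Tabular MDPs with two actions and binary rewards have $D=2S$. So for $D\ge8$, Theorem 4 shows that the bound is optimal whenever it is at most $\min\{H,DH^{3/2}/N\}$.

Now suppose that the transitions, reward and expert of a tabular MDP do not depend on the step. The data are $n$ independent pairs from $\bar d^E$, where $\bar d^\pi=\frac1H\sum_hd^\pi_h$. GAIL minimizes $\mathrm{JS}(\bar d^\pi,\widehat d)$, where $\widehat d$ is the empirical distribution.

**Theorem 6 (Minimax Optimality of GAIL).** *Let $H\ge2$. In this stationary model, GAIL satisfies*

$$\mathbb E\big[V^{\pi^E}-V^{\widehat\pi}\big]\le H\min\big\{1,\ \sqrt{8S/n},\ 8SH/n\big\}.$$

*No learner improves this by more than a constant factor. This holds even if the transitions are known, the reward is fixed in advance, and the expert is optimal.*

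## 5 Conclusion

For a given number of recorded pairs, subsampling widens the worst-case advantage of AIL over BC. At constant accuracy, the ratio of their sample complexities grows from $H^{1/2}$ to $H^{2/3}$, and no fixed pattern widens it further. Attaining this advantage requires sharing evidence across steps more effectively than GAIL does, although GAIL is optimal for stationary problems with independent pairs. We leave open the logarithmic factor for irregular patterns, and the sharp subsampled rate for a fixed reward in the non-stationary model.

## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

[3] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.

[4] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

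[5] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[6] I. Kostrikov et al. Discriminator-actor-critic. ICLR, 2019.

[7] Z. Li, T. Xu, Y. Yu, Z.-Q. Luo. Rethinking ValueDice: Does it really improve performance? arXiv:2202.02468.

[8] A. Mazzetto, E. Upfal. Nonparametric density estimation under distribution drift. ICML, 2023.

[9] J. Muth. Optimal properties of exponentially weighted forecasts. *JASA*, 1960.

[10] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990.

[11] N. Rajaraman, Y. Han, L. Yang, K. Ramchandran, J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.

[12] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[13] G. Swamy et al. Minimax optimal online imitation learning via replay estimation. arXiv:2205.15397.

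[14] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

[15] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. On generalization of adversarial imitation learning and beyond. arXiv:2106.10424.

[16] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Understanding adversarial imitation learning in small sample regime: A stage-coupled analysis. arXiv:2208.01899.

[17] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. arXiv:2306.06563.

[18] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

# Appendix

## A Proof of Results in Section 3

In all constructions, unused states are unreachable.

### A.1 Proof of Proposition 1

The upper bound follows from (3) and (4).

For the lower bound we use the instance of [10]. There are $S-2$ rare states, each with probability $w=\min\{1/(2N),1/(SH)\}$, and one common state with the remaining probability. The state is drawn from this distribution initially and after every expert action. Any other action leads to an absorbing bad state. Draw the expert action at each step and rare state independently and uniformly from $\{+,-\}$.

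A rare state is unrecorded at step $h$ with probability at least $1/2$. In that case the learner errs there with expected probability at least $1/2$. Hence

$$\delta_h:=w\sum_{s\text{ rare}}\big(1-\widehat\pi_h(\pi^E_h(s)\mid s)\big)$$

satisfies $\delta_h\le1/H$ and $\mathbb E\delta_h\ge(S-2)w/4$.

At every step after $\lfloor H/2\rfloor$, the learner is in the bad state with probability at least

$$1-\prod_{h\le H/2}(1-\delta_h)\ge\frac12\sum_{h\le H/2}\delta_h .$$

The expected gap is therefore $\gtrsim H^2Sw$. ∎

### A.2 Proof of Theorem 1

With $u=(p-q)/(p+q)$, we have $\psi(p,q)=\frac{p+q}2\sum_{j\ge1}\frac{u^{2j}}{j(2j-1)}$. The series lies between $u^2$ and $2u^2\ln2$. Together with direct differentiation, this gives

$$\tfrac12(\sqrt p-\sqrt q)^2\le\psi(p,q)\le\frac{(p-q)^2}{p+q},\qquad \psi(p,0)=p\ln2,\qquad\partial_p\psi\le\ln2.\tag{7}$$

The last inequality is strict when $q>0$.

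**Upper bound.** The $N$ pairs recorded at a step are independent. By (7),

$$\mathbb E\,\mathrm{JS}(d^E_h,\widehat d_h)\le\sum_{x:\,d_h^E(x)>0}\frac{\operatorname{Var}\widehat d_h(x)}{d^E_h(x)}\le\frac SN.$$

Put $\Delta_h=\big\|\sqrt{d_h^{\widehat\pi}}-\sqrt{d^E_h}\big\|_2$. The triangle inequality, (7) and the optimality of $\widehat\pi$ give

$$\sum_h\Delta_h^2\le4J(\widehat\pi)+4J(\pi^E)\le8J(\pi^E).$$

So $\mathbb E\sum_h\Delta_h^2\le8SH/N$.

Since $\frac12\|d^{\widehat\pi}_h-d^E_h\|_1\le\Delta_h$, Cauchy–Schwarz gives the bound $H\sqrt{8S/N}$. Since $d^E_h$ vanishes on non-expert pairs, their mass under $d_h^{\widehat\pi}$ is at most $\Delta_h^2$. Then (3) gives the bound $8SH^2/N$.

**Lower bound.** Let $K=\lfloor(S-3)/2\rfloor$, assume $K\ge1280$, and set

$$w=\frac1{4N},\qquad L=\Big\lfloor\min\big\{H/3,\ \sqrt{N/(160K)}\big\}\Big\rfloor .$$

If $L=0$, the claimed rate is $\lesssim H\min\{1,S/N\}$. It then follows from Theorem 3, because $e_h\ge\min\{1,S/N\}$. Assume $L\ge1$.

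*The instance.* The common states are $o,\oplus,\ominus$. The rare states are $z_j,y_j$ for $j\in[K]$. Divide time into $B=\lfloor H/(2L+1)\rfloor$ blocks of length $2L+1$, and let the state be $o$ afterwards. Each block starts afresh:

- With probability $1/4$ each, the whole block is spent in $\oplus$ or in $\ominus$.
- For each $(j,t)\in[K]\times[L]$, with probability $w$ the process waits in $o$ and enters $z_j$ at local time $t$. We call this a *decision*. Action $+$ leads to $y_j$ and then to $\oplus$. Other actions lead directly to $\ominus$.
- Otherwise the block is spent in $o$.

The sinks $\oplus,\ominus$ persist until the block ends. Time-dependent exit probabilities from $o$ realize this process as an MDP. The expert always plays $+$.

Let $\delta=w(1-\pi(+\mid z_j))$ be the mass that $\pi$ diverts at a decision, and let $M(\pi)$ be the sum of $\delta$ over all decisions in all blocks. Diverted mass is missing from $\oplus$ during the last $L$ steps of its block. Hence $\mathrm{Gap}(\pi)\ge LM(\pi)$.

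*The loss at rare states.* Write $J=J_{\rm rare}+J_{\rm com}$ according to the state. By (7), moving mass from the expert action to other actions at the same state cannot decrease $J_{\rm rare}$. Removing mass $\delta$ from $y_j$ decreases it by at most $\delta\ln2$. So every policy satisfies

$$J(\pi)\ge J_{\rm rare}(\pi^E)-M(\pi)\ln2.$$

Let $\pi'$ follow the expert, except that it plays $-$ at each decision for which neither $z_j$ nor the following $y_j$ was recorded. Then $J_{\rm rare}(\pi')=J_{\rm rare}(\pi^E)-M(\pi')\ln2$. From $J(\widehat\pi)\le J(\pi')$ we obtain

$$M(\widehat\pi)\ge M(\pi')-J_{\rm com}(\pi')/\ln2.\tag{8}$$

Each decision is unrecorded with probability at least $1-2Nw=1/2$, so $\mathbb EM(\pi')\ge BKL/(8N)$.

*The loss at common states.* Within a block, each common state has mass at least $1/4$ under $\pi'$. Its mass differs from the expert's only at the two sinks, and by at most $KLw$. By (7), the expected loss per step is at most $16(KLw)^2+8/N$. Therefore

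$$\frac{\mathbb EJ_{\rm com}(\pi')}{\ln2}\le5BL\Big(\frac{K^2L^2}{N^2}+\frac8N\Big)\le\frac{BKL}{16N}.$$

By (8), $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge BKL^2/(16N)\gtrsim HSL/N$, which is the claimed rate. ∎

### A.3 Proof of Proposition 2

A recorded pair $x$ at step $h$ can be reached only by taking expert actions. Thus

$$d^\pi_h(x)=\sum_{\text{paths to }x}\mathbb P^{\pi^E}(\text{path})\prod_{t\le h}\pi_t(a_t\mid s_t)\le d^E_h(x).$$

By (7),

$$\mathrm{JS}(d^\pi_h,\widehat d_h)=\ln2+\sum_{x:\,\widehat d_h(x)>0}\big[\psi(d^\pi_h(x),\widehat d_h(x))-d^\pi_h(x)\ln2\big],$$

and each bracket is strictly decreasing in $d^\pi_h(x)$. A minimizer therefore has $d^\pi_h(x)=d^E_h(x)$ at every recorded pair.

Every state that the expert can reach before $h^*$ lies on an expert path of positive probability to a pair recorded at $h^*$. Equality at that pair forces the expert action at all these states. ∎

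### A.4 Proof of Theorem 2

By (2), the triangle inequality and the optimality of $\widehat\pi$,

$$\mathrm{Gap}(\widehat\pi)\le\sum_h\|\widetilde d_h-d^E_h\|_1.$$

We show that term $h$ has expectation at most $13e_h$. If $e_h=1$, the term equals $1$. Assume $e_h<1$.

The choice of $\ell$ gives $v([\ell+1,h])\le e_h^2$. If $\ell\ge1$, minimality gives $v([\ell,h])>e_h^2$, and Definition 1 then forces

$$S/N_{[\ell,h]}\le e_h^2.\tag{9}$$

**Step 1: the split.** A $\mathrm{Binomial}(n,1/2)$ variable has fourth central moment at most $3n^2/16$. It therefore deviates from $n/2$ by more than $n/4$ with probability at most $48/n^2$. By a union bound, $h$ is unbalanced with probability at most $48(e_h^2+e_h^4)/S^2\le6e_h$. In that case the error is $1$.

Now condition on a balanced split and on $\mathcal D'$. Fix a pair $y$. Along an expert trajectory, write

$$Y_t=\Gamma_{t,h}(x_t,y),\qquad X_t=\mathbb 1\{s_t\in U_t\}\,Y_t.$$

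Both lie in $[0,1]$.

**Step 2: unbiasedness.** Lemma 1 gives $\mathbb EY_\tau=d^E_h(y)-\sum_{t=\tau+1}^h\mathbb EX_t$. So the first term of (6) has mean $d^E_h(y)-\sum_{t=\ell+1}^h\beta_t\mathbb EX_t$, also when $\ell=0$. The second term has mean $\sum_{t=\ell+1}^h\beta_t\mathbb EX_t$.

**Step 3: variances.** If $\ell=0$, the first term is deterministic. Otherwise it averages $|G|$ independent variables with $\mathbb EY_\tau^2\le\mathbb EY_\tau\le d^E_h(y)$. Its variance is then at most $d_h^E(y)/|G|$.

The second term is a sum of independent contributions, one per trajectory. Exactly $N''_t$ trajectories record step $t$, and at most $N''_{t'}$ record both $t$ and $t'$. Since $0\le\beta_t\le1$, its variance is at most

$$\sum_t\frac{\mathbb EX_t^2}{N''_t}+2\sum_{t<t'}\frac{\mathbb E[X_tX_{t'}]}{N''_t}\le3\sum_t\frac{\mathbb EX_t}{N''_t}.$$

Here $t$ and $t'$ range over $(\ell,h]$. We used $\sum_{t'>t}\mathbb E[X_{t'}\mid x_t]\le1$, which follows from Lemma 1.

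**Step 4: summation.** Both terms vanish unless $y$ is one of the $S$ expert pairs at step $h$. Also, $\sum_y\mathbb EX_t\le d^E_t(U_t)$, the probability that $s_t\in U_t$. Cauchy–Schwarz bounds the conditional expected error by

$$\mathbb 1\{\ell\ge1\}\sqrt{\frac S{|G|}}+\sqrt{3S\sum_{t=\ell+1}^h\frac{d^E_t(U_t)}{N''_t}}.$$

Average over $\mathcal D'$ using (4) and Jensen's inequality. By balance and (9), the result is at most

$$2e_h+\sqrt{24\,v([\ell+1,h])}\le7e_h.$$

Adding Step 1 completes the proof. ∎

### A.5 Proof of Theorem 3

The second inequality holds because the $j$-th largest $e_h$ is at most $1/j$ times the displayed maximum. For the first, fix $\eta\in(0,1]$ such that $T=\{h:e_h\ge\eta\}$ is nonempty.

**Step 1: windows.** Put $u_t=\min\{\eta,S/N_t\}$. By Definition 1, each $h\in T$ has a window $W_h=[\ell_h,h]$ with $N_{W_h}\le S/\eta^2$ and $\sum_{t\in W_h}u_t^2\ge\eta^2$. Take the shortest such window. Then

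$$\eta^2\le Z_h:=\sum_{t\in W_h}u_t^2\le2\eta^2,\qquad u_t\ge\eta^2\quad(t\in W_h).\tag{10}$$

The last inequality uses $N_t\le N_{W_h}$.

**Step 2: blocks.** Let $h_1=\min T$. Given $h_b$, let $g_b\ge h_b$ be the largest element of $T$ with $N_{[h_b,g_b]}\le S/\eta^2$. Let $h_{b+1}$ be the next element of $T$ after $g_b$, if there is one. The intervals $[h_b,g_b]$ cover $T$.

Define the block $B_b=W_{h_b}\cup[h_b,g_b]$. Then

$$N_{B_b}\le2S/\eta^2.\tag{11}$$

Maximality of $g_b$ gives $N_{[h_b,h_{b+1}]}>S/\eta^2$. So $W_{h_{b+1}}$ starts after $h_b$, and hence after $g_{b-1}$. Blocks with indices of the same parity are therefore disjoint. Keep a parity whose intervals $[h_b,g_b]$ contain at least $|T|/2$ steps in total.

**Step 3: the MDP.** There are $K=\lfloor S/4\rfloor\ge S/7$ lanes, each with states $o,z,\oplus,\ominus$. A trajectory draws its lane uniformly and stays in it. Outside the kept blocks, the state is $o$.

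For a kept block $b$ and $t\in W_{h_b}$, set

$$\lambda_t=\frac{u_t^2}{Z_{h_b}},\qquad w_t=\frac{u_t}{32},\qquad q_t=\frac{w_t}{\lambda_t}.$$

By (10), $q_t\le1/16$. The block starts afresh and runs as follows.

- Draw a departure time $t$ with probability $\lambda_t$. The state is $o$ before $t$.
- At step $t$, the state is $z$ with probability $q_t$. Otherwise it is a uniformly random sink, $\oplus$ or $\ominus$.
- From $z$, action $+$ leads to $\oplus$ and all other actions lead to $\ominus$. Sinks persist until the block ends.

This is an MDP in which $o$ is left at step $t$ with probability $\lambda_t/\sum_{t'\ge t}\lambda_{t'}$.

The expert plays an independent uniform sign $\xi_{j,t}$ at state $z$ of lane $j$ at step $t$, and plays $+$ elsewhere. The transitions do not depend on $\xi$.

The *sign* of a trajectory in a block is its action at $z$ if it visits $z$, and the sign of its sink otherwise. Let $F_j$ consist of the pair $(z,+)$ and all pairs with state $\oplus$ in lane $j$. Every trajectory has departed by step $h_b$, so for $h\in[h_b,g_b]$,

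$$d^E_h(F_j)=\frac{1+\Xi_{j,b}}{2K},\qquad\Xi_{j,b}=\sum_{t\in W_{h_b}}w_t\xi_{j,t}.\tag{12}$$

**Step 4: a product posterior.** Give the learner the following information, which determines its data:

- the lane and all departure times of every trajectory;
- the sign of trajectory $i$ in each block that $I_i$ meets;
- whether trajectory $i$ visited $z$, in each block where $I_i$ contains its departure time.

Condition on the lanes and departure times, which are independent of $\xi$. Given $\xi$, the remaining observations are independent across trajectories and blocks. Each depends on only one coordinate $\xi_{j,t}$. The posterior of $\xi$ is therefore a product distribution.

Fix a coordinate $(j,t)$ in block $b$. Let $p$ be the posterior probability that $\xi_{j,t}=1$, and let $Q_\pm$ be the two laws of the observations that depend on it. Bayes' rule gives

$$\mathbb E\big[2\sqrt{p(1-p)}\ \big|\ \text{lanes, departure times}\big]=\sum\sqrt{Q_+Q_-}.$$

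An observation that reveals whether $z$ was visited has affinity $1-q_t$. An observation of the sign alone has affinity $\sqrt{1-q_t^2}\ge1-q_t^2$. The expected numbers of these observations are at most $N_t\lambda_t/K$ and $N_{B_b}\lambda_t/K$, respectively. By (10) and (11),

$$\mathbb E\big[2\sqrt{p(1-p)}\big]\ge1-\frac{N_tw_t}K-\frac{N_{B_b}Z_{h_b}}{1024\,K}\ge1-\frac7{32}-\frac{28}{1024}\ge\frac34.$$

Let $\xi'$ be a conditionally independent draw from the posterior. By Jensen's inequality,

$$\mathbb E|\xi_{j,t}-\xi'_{j,t}|=\mathbb E[4p(1-p)]\ge\tfrac12.\tag{13}$$

**Step 5: the gap.** Given the observations, the differences $\xi_{j,t}-\xi'_{j,t}$ are independent and symmetric. Khintchine's inequality [14] states that $\mathbb E|\sum_tc_t\epsilon_t|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\epsilon_t$. Combining it with Cauchy–Schwarz and (13) gives

$$\begin{aligned}\mathbb E|\Xi_{j,b}-\Xi'_{j,b}|&\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_tw_t^2(\xi_{j,t}-\xi'_{j,t})^2\Big)^{1/2}\\&\ge\frac{\sum_tw_t^2\,\mathbb E|\xi_{j,t}-\xi'_{j,t}|}{\sqrt2\,\|w\|_2}\ge\frac{\|w\|_2}{2\sqrt2}\ge\frac\eta{64\sqrt2}.\end{aligned}$$

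By the triangle inequality, every estimator of $\Xi_{j,b}$ has expected absolute error at least $\eta/(128\sqrt2)$. This applies to $2Kd_h^{\widehat\pi}(F_j)-1$, which the learner can compute.

The sets $F_j$ are disjoint. So (12) gives $\mathbb E\|d_h^{\widehat\pi}-d^E_h\|_1\ge\eta/(256\sqrt2)$ for at least $|T|/2$ steps. By (2), the expected gap averaged over $\xi$ is at least

$$\frac{\eta|T|}{1024\sqrt2}\ge\frac{\eta|T|}{1500}.$$

Some fixed expert attains at least this average. ∎

### A.6 Proof of Theorem 4

Put $\alpha=S/N$.

**(a)** A window of length $L$ has $v=L\alpha^2$ and meets $N\min\{L,k\}$ trajectories. If $\alpha\ge1$, taking $L=1$ gives $e_h=1$. If $\alpha<1$, then

$$e_h^2=\max_{L\le h}\min\big\{L\alpha^2,\ \max(\alpha/L,\ \alpha/k)\big\}\asymp\min\big\{h\alpha^2,\ \max(\alpha^{3/2},\ \alpha/k)\big\}.$$

We used $\max_{L\le h}\min\{L\alpha^2,\alpha/L\}\asymp\min\{h\alpha^2,\alpha^{3/2}\}$.

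Thus every $e_h$ is at most a constant times the minimum in (1). The reverse inequality holds for $h\ge H/2$. Theorem 2 and the first inequality of Theorem 3 give (1).

**(b)** Let $L=\lceil\min\{H/2,\alpha^{-1/2}\}\rceil$. There are at least $H/2$ windows $W$ of length $L$, and their totals $\sum_{t\in W}N_t$ add up to at most $LNH$. So at least $H/4$ of them have total at most $4LN$.

Each such window has $N_W\le4LN$ and, by convexity, $v(W)\ge L\alpha^2/16$. Its right endpoint $h$ satisfies

$$e_h^2\ge\min\{1,\ L\alpha^2/16,\ \alpha/(4L)\}\gtrsim\min\{1,\ H\alpha^2,\ \alpha^{3/2}\}.$$

Theorem 3 gives the lower bound.

If $k\ge\alpha^{-1/2}$, then $\sqrt{\alpha/k}\le\alpha^{3/4}$. If $H\le\alpha^{-1/2}$, then $\alpha\sqrt H\le\alpha^{3/4}$. In either case (1) matches the lower bound. ∎

## B Proof of Results in Section 4

### B.1 Proof of Theorem 5

We may assume $N\ge2D$, since otherwise the bound is trivial. Let

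$$n=\lfloor N/2\rfloor,\qquad L=\min\big\{k,\ \lceil\sqrt{N/D}\,\rceil\big\}.$$

From each residue class, put $n$ trajectories in $\mathcal D'$ and another $n$ in $\mathcal D''$.

Choose $\pi^{\rm BC}_t\in\Pi_t$ consistent with $\mathcal D'$, and let $\epsilon_t$ be its error probability under $d^E_t$. A union bound gives $\mathbb P(\epsilon_t>u)\le2^D\exp(-nu)$. Hence $\mathbb E\epsilon_t\lesssim D/N$.

Condition on $\mathcal D'$. For $f\in\mathcal R_h$ and $t\le h$, define

$$Q_t(x)=\mathbb E^{\pi^{\rm BC}}[f(x_h)\mid x_t=x],\qquad A_t(s,a)=Q_t(s,a)-Q_t(s,\pi^{\rm BC}_t(s)).$$

These functions are known to the learner. Under the expert, $\mathbb EQ_t(x_t)=\mathbb EQ_{t-1}(x_{t-1})+\mathbb EA_t(x_t)$. Telescoping gives the identity behind the performance difference lemma [5] and doubly robust evaluation [4]:

$$\mathbb Ef(x_h)=\mathbb EQ_\tau(x_\tau)+\sum_{t=\tau+1}^h\mathbb EA_t(x_t),\qquad0\le\tau\le h.\tag{14}$$

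Let $\widehat{\mathbb E}_t$ denote the average over the $n$ pairs that $\mathcal D''$ records at step $t$. For $h\ge L$, put $\ell=h-L+1$ and

$$\widetilde\mu_h(f)=\sum_{t=\ell}^h\widehat{\mathbb E}_t\Big[\frac1LQ_t+\frac{t-\ell}LA_t\Big].$$

This is unbiased for $\mathbb Ef(x_h)$, as we see by averaging (14) over $\tau\in[\ell,h]$. For $h<L$, put $\ell=1$ and use $\widetilde\mu_h(f)=Q_0(x_0)+\sum_{t\le h}\widehat{\mathbb E}_tA_t$, which is unbiased by (14) with $\tau=0$.

Since $L\le k$, all pairs in one estimator come from distinct trajectories. Moreover, $|A_t|\le\mathbb 1\{a\ne\pi_t^{\rm BC}(s)\}$. So the estimation error is a sum of independent centered terms bounded by $2/n$, with total variance at most

$$\nu=\frac2{nL}+\frac2n\sum_{t=\ell}^h\epsilon_t.$$

Bernstein's maximal inequality [1, Chapter 2] states that $M$ such sums have expected maximum absolute value at most $\sqrt{2\nu\ln(2M)}+(2/n)\ln(2M)$. Applying it and averaging over $\mathcal D'$ yields

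$$\mathbb E\max_{f\in\mathcal R_h}\big|\widetilde\mu_h(f)-\langle d^E_h,f\rangle\big|\lesssim\sqrt{\frac D{NL}}+\frac{D\sqrt L}N\lesssim\sqrt{\frac D{kN}}+\Big(\frac DN\Big)^{3/4}.$$

Let $\widehat\pi$ minimize $\sum_h\max_{f\in\mathcal R_h}|\langle d^\pi_h,f\rangle-\widetilde\mu_h(f)|$ over $\prod_h\Pi_h$. The expert is feasible, so the value difference is at most twice the sum of the estimation errors. ∎

### B.2 Proof of Theorem 6

**Upper bound.** Let $\Delta=\big\|\sqrt{\bar d^{\widehat\pi}}-\sqrt{\bar d^E}\big\|_2$. The distribution $\bar d^E$ is supported on at most $S$ pairs, so the argument of Appendix A.2 gives $\mathbb E\Delta^2\le8S/n$.

For a stationary reward, the value difference is at most $H\Delta$. The expected number of non-expert actions in a rollout of $\widehat\pi$ is at most $H\Delta^2$. By (3), the value difference is also at most $H^2\Delta^2$.

**Lower bound.** Use $K=\lfloor S/3\rfloor$ lanes, each with a state $z$ and absorbing sinks $\oplus,\ominus$. Set

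$$q=\min\Big\{1,\ \frac{KH}{4n},\ \sqrt{\frac K{4n}}\Big\}.$$

An episode draws a uniform lane. It starts at $z$ with probability $q$, and in a uniform sink otherwise. From $z$, action $+$ leads to $\oplus$ and all other actions lead to $\ominus$.

Draw independent uniform signs $\xi_j$. In lane $j$, the reward is $1$ in the sink with sign $\xi_j$ and $0$ elsewhere. The expert plays $\xi_j$ at $z$ and $+$ in the sinks, so it is optimal.

Reveal also the step from which each pair was drawn, and fix all signs except $\xi_j$. A sample from lane $j$ has affinity $1-q$ at step $1$, and affinity at least $1-q^2$ at later steps. Samples from other lanes have affinity $1$. The two laws $Q_\pm$ of the data therefore have affinity at least

$$1-\frac nK\Big(\frac qH+q^2\Big)\ge\frac12.$$

By Cauchy–Schwarz, $\sum\min(Q_+,Q_-)\ge\frac12\big(\sum\sqrt{Q_+Q_-}\big)^2\ge\frac18$. So in each lane the learner moves from $z$ to the wrong sink with average probability at least $1/16$. Each such error costs $H-1$. The expected value difference is at least $(H-1)q/16$, which is the claimed rate. ∎
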